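# Ant Colony Optimization and the Minimum s-t Cut Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kötzing, Lehre, Neumann and Oliveto analysed ants that build cuts by random contraction, and their results suggest that pheromones only harm such ants. We show that with a different update these ants solve the minimum $s$-$t$ cut problem, on which contraction alone needs exponential time. Each ant sends as much load as still fits along the $s$-$t$ path of its contraction tree, and pheromone evaporates on one edge that limits the load.

For all constant exponents $\alpha>0$, $\beta\ge0$ and every constant evaporation factor, an exact minimum $s$-$t$ cut appears as a component during some ant's construction within $O(mn\log m+\beta m\log W)$ expected iterations. Here the graph has $n$ vertices and $m$ edges, may be directed, and has real weights whose largest ratio is $W$.

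For undirected graphs we also obtain two polynomial approximation schemes whose updates read neither weights nor cut values. One uses contraction with large exponents, and the other uses random walks with ordinary linear reinforcement. In contrast, the best-so-far update of MMAS\* needs $2^{\Omega(n^{1/5})}$ iterations on a family of unweighted multigraphs, for every choice of its parameters.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Ant Colony Optimization, Minimum s-t Cut, Random Contraction

## 1. INTRODUCTION

Ant colony optimization (ACO) [4] combines a randomized construction procedure with a shared memory, the pheromone values. A basic task for its theory is to determine when this memory achieves something that independent runs of the construction cannot. Runtime analyses have addressed this for pseudo-Boolean functions [19], shortest paths [1] and minimum spanning trees [18].

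For cut problems the evidence has been negative. Neumann, Reichel and Skutella [17] proved that simple single-objective evolutionary algorithms fail on the minimum $s$-$t$ cut problem. Their successful multi-objective model computes a maximum flow inside the fitness function. Kötzing, Lehre, Neumann and Oliveto [13] then asked whether ACO has an advantage on cuts. They studied the global problem, with ants that perform the random contraction of Karger and Stein [12]. Their best upper bound is obtained with pheromones switched off, and strong pheromones lead to exponential time. They concluded that ACO may be unsuitable for minimum cuts.

On the global problem, however, contraction succeeds without any memory. The $s$-$t$ problem is a sharper test. Jenner, Fita Sanmartín and Hamprecht [11] showed that contraction has exponentially small worst-case success probability there whenever its edge scores are local or depend continuously on the weights. They asked whether scores based on global properties can be useful. Moseley, Niaparast and Singh [15] speed up contraction with learned scores, but they treat the global problem and take the predictions as input.

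In this paper, we show that a colony can learn suitable scores by itself. We analyse three algorithms.

- **Carry** uses the contraction ants of [13]. It stores the net load sent over each edge and lowers one pheromone value per iteration. It finds an exact minimum $s$-$t$ cut, also in directed graphs, in $O(mn\log m+\beta m\log W)$ expected iterations for all constant parameters with $\alpha>0$ (Theorem 1). For $\beta=0$ the bound is strongly polynomial. This is our main result.
- **Count** uses the same ants, but its update only counts them. With large exponents $\alpha=\beta$, it finds a $(1+\varepsilon)$-approximation in undirected graphs within $O(mn/\varepsilon^2)$ iterations with high probability (Theorem 2).
- **Walk** keeps the usual idea of reinforcing the constructed solution and replaces contraction by random walks. It is an approximation scheme for undirected graphs with a polynomial bound of high degree (Theorem 3).

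To our knowledge, these are the first polynomial worst-case bounds for ACO on the minimum $s$-$t$ cut problem. We do not improve the $O(n^2)$ bound of [13] for undirected global cuts, and the algorithms are much slower than the best flow algorithms [2].

Carry computes a maximum flow as a by-product, and its load step is the augmentation of Ford and Fulkerson [6]. Classical polynomial bounds for augmentation come from searching the residual graph or maintaining distance labels [5], also in the spanning tree method of Goldfarb and Hao [9]. Our ants do neither. They choose their trees without seeing loads or directions, and their paths need not be augmenting. We show that one decreasing number per undirected edge is enough to steer them.

The pigeonhole step of the proof resembles the gap argument for push-relabel algorithms [8]. Other related ideas are penalties on congested edges [7], paths with bottleneck-optimal subpaths in routing equilibria [3], greedy tree packings for global cuts [21], and updates based on net rather than total traffic [10].

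Section 2 defines the construction and the main algorithm. Section 3 proves the upper bounds. Section 4 shows that the update of [13] fails, and that exact results for contraction ants require the update to receive information about the weights.

## 2. THE ALGORITHM

Let $G=(V,E)$ have $n\ge3$ vertices, $m$ edges, real weights $w(e)>0$ and distinct vertices $s,t$. Parallel edges are allowed and loops are not. Edges may be directed or undirected, and $G$ is connected when directions are ignored. Let $W=\max_e w(e)/\min_e w(e)$.

For an edge $e$ with ends $u,v$, let $w_e(u,v)=w(e)$ if $e$ is undirected or directed from $u$ to $v$, and let $w_e(u,v)=0$ otherwise. A *cut* is a set $A\subseteq V$ with $s\in A$ and $t\notin A$. We write $\partial A$ for the edges with exactly one end in $A$. The *cost* of $A$ is the sum of $w_e(u,v)$ over $e\in\partial A$, where $u$ is the end in $A$. The minimum cost is $\lambda$.

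Each edge has a pheromone value $\tau(e)>0$. As in [13], its weight serves as heuristic information, and its *attractiveness* is
$$c(e)=\tau(e)^\alpha\, w(e)^\beta .$$

**Algorithm 1: Construct.**

1. Start with the empty forest on $V$, and ignore all directions.
2. Call an edge *available* if it joins two components. Choose an available edge with probability proportional to $c(e)$ and add it to the forest.
3. Repeat step 2 until the forest is a spanning tree.

This is the procedure of [13], continued for one more edge. The ant's *path* is the path from $s$ to $t$ in its tree. Its *nest sets* are the successive components of $s$ during the construction, as long as they do not contain $t$. These at most $n-1$ cuts are the ant's candidate solutions. The *optimization time* is the number of ants until one has a minimum cut as a nest set. Corollary 1 treats the stricter convention of [13], under which only the last two components count.

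Carry stores for each edge a net load $f_e(u,v)=-f_e(v,u)$, and it has an evaporation factor $0<\rho<1$.

**Algorithm 2: Carry.** Set $\tau\equiv1$ and $f\equiv0$. Then repeat:

1. Run Construct.
2. Let $\Delta$ be the minimum of $w_e(u,v)-f_e(u,v)$ over the edges $e$ of the ant's path, where the path crosses $e$ from $u$ to $v$.
3. Add $\Delta$ to $f_e(u,v)$ on each of these edges.
4. Multiply $\tau(e)$ by $1-\rho$ for one arbitrary edge $e$ attaining the minimum in step 2.

The load $\Delta$ may be zero. At all times $f$ is an $s$-$t$ flow with $f_e(u,v)\le w_e(u,v)$, so its value is at most the cost of every cut.

## 3. UPPER BOUNDS

We first prove a lemma that holds for every update under which pheromone values never increase. We apply it to Carry and Count, and then turn to Walk. Throughout, $c_i(e)$ is the attractiveness seen by ant $i$.

### 3.1 Decreasing Pheromone Values

**DEFINITION 1.** *Let $q\ge1$. An ant is $q$-regular if, whenever it chooses an edge $e$, no available edge has attractiveness greater than $q\,c(e)$.*

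**LEMMA 1.** *The first $N+1$ ants are all $q$-regular with probability at least $1-(N+1)mn/q$.*

PROOF. Consider one choice, and let $c_{\max}$ be the largest attractiveness of an available edge. The edges with $c(e)<c_{\max}/q$ have total attractiveness at most $mc_{\max}/q$. One of them is therefore chosen with probability at most $m/q$. A union bound over all choices proves the claim. □

Call a vertex set $B$ *$\theta$-connected* if it is connected by edges inside $B$ of attractiveness at least $\theta$.

**LEMMA 2.** *Consider a $q$-regular ant, a $\theta$-connected set $B\ni s$ and an edge $e$ with $c(e)<\theta/q$.*

1. *If the ant chooses $e$, then $B$ already lies in one component at that moment.*
2. *If $t\in B$, then $e$ is not on the ant's path.*
3. *If $e\in\partial B$ is on the ant's path, then the path crosses $e$ out of $B$.*

PROOF. While $B$ meets several components, some edge of attractiveness at least $\theta$ is available, so the ant cannot choose $e$. This proves the first claim. Hence, if $e$ belongs to the tree, deleting it leaves all of $B$ in the component of $s$. The other two claims follow. □

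The main obstacle is that an unattractive edge may have been loaded in the wrong direction, which the ants cannot see. The next lemma finds a cut on which this does not happen.

**LEMMA 3.** *Let $q\ge1$ and $r>1$. Suppose that attractiveness values never increase and that ants $1,\dots,N+1$ are $q$-regular. Suppose also that some ant $i_0\le N$ has an edge $e_0$ with $c_{i_0}(e_0)\le d$ on its path. Then there is a cut $A$ with the following properties.*

*(a) Every $e\in\partial A$ satisfies $c_{N+1}(e)<(qr)^{n-1}d$.*

*(b) If $e\in\partial A$ is on the path of an ant $i\le N$ with $c_i(e)\le r\,c_{N+1}(e)$, then this path crosses $e$ out of $A$.*

*(c) Just before ant $N+1$ first chooses an edge of $\partial A$, the set $A$ is a component. In particular, it is a nest set of this ant.*

PROOF. For $j=1,\dots,n$, let $\theta_j=(qr)^jd$. Let $A_j$ be the component of $s$ in the graph formed by the edges with $c_{N+1}(e)\ge\theta_j$. Since attractiveness never increases, $A_j$ is $\theta_j$-connected for each of the ants $1,\dots,N+1$.

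We have $d<\theta_1/q$, so Lemma 2(2), applied to ant $i_0$, gives $t\notin A_1$. The $n$ sets $A_1\supseteq\dots\supseteq A_n$ thus have sizes between $1$ and $n-1$. Hence $A_j=A_{j+1}$ for some $j\le n-1$. Let $A$ be this set.

The set $A$ is $\theta_{j+1}$-connected for all $N+1$ ants, and every $e\in\partial A$ has $c_{N+1}(e)<\theta_j$. This proves (a). In the situation of (b),
$$c_i(e)<r\theta_j=\theta_{j+1}/q,$$
so Lemma 2(3) applies.

Finally, when ant $N+1$ first chooses an edge of $\partial A$, the set $A$ lies in one component by Lemma 2(1). No earlier edge leaves $A$, so this component equals $A$. □

### 3.2 Upper Bounds for α > 0 and β ≥ 0

We now prove the main result.

**THEOREM 1.** *Let $\alpha>0$, $\beta\ge0$ and $0<\rho<1$. Put $r=(1-\rho)^{-\alpha}$ and $N_0=m(n+\beta\log_rW)$. For every integer $N\ge N_0$, ant $N+1$ of Carry has a minimum cut as a nest set with probability at least*
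$$1-(N+1)\,mn\;r^{-(N-N_0)/(mn)}. \tag{1}$$
*For constant $\alpha,\beta,\rho$, the expected optimization time is $O(mn\log m+\beta m\log W)$.*

PROOF. Scaling all weights does not affect the ants' choices, so assume that the smallest weight is $1$. Initially, every attractiveness then lies in $[1,W^\beta]$. Each evaporation divides one of them by $r$.

Let $q=r^{(N-N_0)/(mn)}$, so that $r^{N/m}=W^\beta(qr)^n$. By Lemma 1, the first $N+1$ ants are $q$-regular with probability at least (1). Assume that they are.

Some edge is selected for evaporation by at least $N/m$ of the first $N$ ants. The last of these ants has the edge on its path, with attractiveness at most
$$d:=W^\beta r^{1-N/m}=r(qr)^{-n}.$$
Let $A$ be the cut given by Lemma 3, and let $e\in\partial A$ have ends $u\in A$ and $v\notin A$. By (a), $c_{N+1}(e)<1/q\le1$. So $e$ has been selected for evaporation at least once.

Let $i\le N$ be the last ant that selected $e$. Then $c_i(e)=r\,c_{N+1}(e)$. By (b), ant $i$ crossed $e$ from $u$ to $v$. Since $e$ limited its load, it left $f_e(u,v)=w_e(u,v)$. Again by (b), none of the ants $i+1,\dots,N$ crosses $e$ from $v$ to $u$. The equality therefore still holds after $N$ ants.

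This applies to every edge of $\partial A$, so the value of $f$ equals the cost of $A$. Thus $A$ is a minimum cut, and by (c) it is a nest set of ant $N+1$.

For the expectation, write $N=N_0+mny$. Since $N_0\ge mn$, the optimization time exceeds $N+1$ with probability at most $2mnN_0(1+y)r^{-y}$. For constant $r$, this is at most $r^{-y/2}$ once $y$ exceeds a suitable constant multiple of $\log(mnN_0)$. Summing over $N$ bounds the expectation by $N_0+O(mn\log(mnN_0))$. The claim follows from $n\le m+1$ and
$$\ln N_0\le\ln(mn)+(\beta\log_rW)/n. \qquad\square$$

The proof works for every feasible initial flow and all positive initial pheromone values, if $W^\beta$ is replaced by the largest ratio of two initial attractiveness values. In particular, no state of Carry is a trap.

When the optimum is unique, it is not necessary to inspect the nest sets.

**COROLLARY 1.** *If the minimum cut $A$ is unique, then with probability at least (1) the first $n-2$ edges chosen by ant $N+1$ form a forest with components $A$ and $V\setminus A$.*

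PROOF. Lemmas 2 and 3 remain true when $s$ and $t$ are exchanged and all paths are reversed. On the same regularity event, this gives a cut $A'$ that satisfies (a) and (b), and whose complement is a component just before the first edge of $\partial A'$ is chosen. The proof of Theorem 1 shows that $A'$ is minimum, so $A'=A$. Hence both $A$ and $V\setminus A$ are components before any edge between them is chosen. □

**COROLLARY 2.** *For $\beta=0$ and constant $\alpha>0$ and $\rho$, interleaving $2(n-1)$ runs of Carry finds a global minimum cut of a directed graph in $O(mn^2\log m)$ expected iterations.*

PROOF. Fix a vertex $v_0$, and use the terminal pairs $(v_0,v)$ and $(v,v_0)$ for all $v\ne v_0$. For at least one pair, every minimum $s$-$t$ cut is a global minimum cut. □

### 3.3 Upper Bounds for Large α = β

Carry reads the weights on the ant's path. For approximate solutions, it is enough that the weights act as heuristic information.

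**Algorithm 3: Count.** Set $\tau\equiv1$, $f\equiv0$ and $R\equiv0$. Then repeat:

1. Run Construct.
2. For each edge $e$ that the ant's path crosses from $u$ to $v$, add $1$ to $f_e(u,v)$.
3. For each such edge, set $R(e)\leftarrow\max\{R(e),|f_e(u,v)|\}$ and $\tau(e)\leftarrow1/(1+R(e))$.

Thus $R(e)$ is the largest net number of ants that have ever crossed $e$.

**THEOREM 2.** *Let $G$ be undirected, $0<\varepsilon\le1$, $0<p<1$ and $N=\lceil96mn/\varepsilon^2\rceil$. Let*
$$\alpha=\beta\ge\frac{8n}{\varepsilon}\log_2\frac{(N+1)mn}{p}.$$
*With probability at least $1-p$, ant $N+1$ of Count has a nest set of cost at most $(1+\varepsilon)\lambda$.*

PROOF. Let $\gamma=\varepsilon/(8n)$ and $q=r=(1+\gamma)^\alpha\ge2^{\gamma\alpha}$. By Lemma 1, the first $N+1$ ants are $q$-regular with probability at least $1-p$. Assume this, and consider $f$ and $R$ after $N$ ants.

The net number of ants leaving any cut is $N$. Some edge $e_0$ of a minimum cut therefore has $R(e_0)\ge Nw(e_0)/\lambda$. The last ant that raised $R(e_0)$ saw attractiveness $(w(e_0)/R(e_0))^\alpha\le(\lambda/N)^\alpha$. Apply Lemma 3 with $d=(\lambda/N)^\alpha$. It gives a nest set $A$ of ant $N+1$ such that
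$$\frac{w(e)}{1+R(e)}<\theta:=(1+\gamma)^{2n}\frac{\lambda}{N}\qquad\text{for all }e\in\partial A. \tag{2}$$

Let $e\in\partial A$ have ends $u\in A$ and $v\notin A$. We claim that $f_e(u,v)\ge R(e)-2/\gamma$. If $R(e)<1/\gamma$, this follows from $f_e(u,v)\ge-R(e)$.

Otherwise, let $i$ be the last ant that raised $R(e)$. Then
$$c_i(e)=(1+1/R(e))^\alpha\, c_{N+1}(e)\le r\,c_{N+1}(e).$$
By (b), the ants $i,\dots,N$ cross $e$ only from $u$ to $v$. Ant $i$ increased both $f_e(u,v)$ and its absolute value, so it left $f_e(u,v)=R(e)$. This value does not decrease afterwards, which proves the claim.

Summing over $\partial A$ and using (2), we get $N\ge\mathrm{cost}(A)/\theta-3m/\gamma$. Therefore
$$\mathrm{cost}(A)\le(1+\gamma)^{2n}\Bigl(1+\frac{3m}{\gamma N}\Bigr)\lambda\le e^{\varepsilon/4}\,e^{\varepsilon/4}\,\lambda\le(1+\varepsilon)\lambda. \qquad\square$$

### 3.4 Upper Bounds for Random Walks with α = 1 and β = 1

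Both updates so far repel ants from busy edges. We now show that ordinary reinforcement also works, if the ants build their forests by random walks. A construction by random walks was studied for spanning trees in [18].

Let $G$ be undirected. Each vertex has a mark $\varphi(v)\in[0,1]$ that records how often it has recently been placed with $s$. For a vector $y$ on $V$, let $y_e$ be the difference of its values at the two ends of $e$, taken in a fixed order. The parameter $h$ is an upper bound on the pheromone values.

**Algorithm 4: Walk.** Set $\varphi(s)=1$, $\varphi(t)=0$ and $\varphi(v)=1/2$ otherwise. To break ties, fix the heuristic information $\eta(e)=(1+\xi_e)w(e)$, with independent $\xi_e$ uniform in $[0,\varepsilon]$. Then repeat:

1. Set $\tau(e)=1/\max\{1/h,|\varphi_e|\}$ and $c(e)=\tau(e)\eta(e)$.
2. Start with the forest consisting of $s$ and $t$. While some vertex is missing, walk from it until the forest is hit, choosing incident edges with probability proportional to $c$. Erase the loops of the walk in the order of their creation, and add the remaining path.
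3. Let $x$ be the indicator vector of the component of $s$. This is the ant's cut.
4. Set $\varphi\leftarrow(1-\rho)\varphi+\rho x$.

The expected update is a damped step of iteratively reweighted least squares. Zhu and Gleich [23] applied that deterministic method to $s$-$t$ cuts, and Straszak and Vishnoi [20] related its damped form to Physarum dynamics. Here we must also control the sampling noise and show that the sampled cuts themselves are good.

**THEOREM 3.** *There is a constant $C$ such that the following holds. Let $G$ be undirected, $0<\varepsilon\le1$, $h=Cnm^4/\varepsilon^3$ and $\rho=1/(mh^3)$. For every $N\ge2mh^5\ln(2mWh)$, the cut of ant $N+1$ of Walk has cost at most $(1+2\varepsilon)\lambda$ with probability at least $3/4$.*

PROOF. Put $\delta=1/h$. Let $A^*$ be a cut of minimum $\eta$-weight $\mu$, and let $x^*$ be its indicator vector. Then $\lambda\le\mu\le(1+\varepsilon)\lambda$. We condition on $\eta$ until the last step.

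*Step 1: One ant.* For the current values $c$, let $\langle y,z\rangle=\sum_ec(e)y_ez_e$ and $Q(y)=\langle y,y\rangle$. Let $u$ minimize $Q$ subject to $u(s)=1$ and $u(t)=0$. Then $\langle u,y\rangle=0$ whenever $y$ vanishes at $s$ and $t$. We use three classical facts (see [22] and [14, Chapters 2 and 4]).

- Step 2 of Walk produces each two-component spanning forest that separates $s$ from $t$ with probability proportional to its weight $\prod c(e)$, whatever the order of the starting vertices.
- A walk from $v$ hits $s$ before $t$ with probability $u(v)$. Hence $\mathbb E x=u$.
- $Q(u)$ is the total weight of all spanning trees divided by the total weight of these forests.

Let $p_e$ be the probability that the ant cuts $e$. Adding $e$ maps the forests that cut $e$ injectively to spanning trees. Therefore
$$c(e)\,p_e\le Q(u)\le Q(\varphi). \tag{3}$$

*Step 2: Drift.* Let $\psi(z)=z^2/(2\delta)$ for $|z|\le\delta$ and $\psi(z)=|z|-\delta/2$ otherwise. Define $g(y)=\sum_e\eta(e)\psi(y_e)$, and write $g=g(\varphi)$. The definitions give
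$$Q(\varphi)\le2g,\qquad g(x^*)\le\mu,\qquad Q(x^*)\le\mu/\delta .$$
Let $\varphi'$ be the updated vector, and let $D=Q(\varphi-u)=Q(\varphi)-Q(u)$. By (3), $\mathbb E\,Q(x-u)\le\mathbb E\,Q(x)\le2mg$. Hence
$$\mathbb E\,Q(\varphi')=Q(u)+(1-\rho)^2D+\rho^2\,\mathbb E\,Q(x-u)\le Q(\varphi)-\rho D+2\rho^2mg .$$
As a function of $z^2$, $\psi$ is concave with derivative $1/(2\max\{\delta,|z|\})$. So $g(\varphi')\le g+(Q(\varphi')-Q(\varphi))/2$. Since $\rho m=\delta^3$,
$$\mathbb E\,g(\varphi')\le g-\rho D/2+\rho\delta^3g. \tag{4}$$
As a function of $z$, $\psi$ is convex, and $\psi'(\varphi_e)=\tau(e)\varphi_e$. Using $Q(\varphi-x^*)\le2Q(\varphi)+2Q(x^*)$, we obtain
$$g-\mu\le\langle\varphi,\varphi-x^*\rangle=\langle\varphi-u,\varphi-x^*\rangle\le\frac{D}{2\delta^2}+\frac{\delta^2}{2}Q(\varphi-x^*)\le\frac{D}{2\delta^2}+2\delta^2g+\delta\mu .$$
For $\delta\le1/8$, inserting this lower bound on $D$ into (4) gives
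$$\mathbb E\,g(\varphi')\le g-\rho\delta^2\bigl((1-2\delta)g-(1+\delta)\mu\bigr)\le g-\rho\delta^2(1-2\delta)\bigl(g-(1+4\delta)\mu\bigr).$$
Initially $g\le2mW\mu$. After $N$ ants we therefore have
$$\mathbb E\,g\le(1+4\delta)\mu+2mW\mu\,e^{-N\rho\delta^2/2}\le(1+5\delta)\mu. \tag{5}$$

*Step 3: The sampled cut.* We use the isolation argument of [16]. For an edge $e$ not joining $s$ to $t$, let $Y_e$ be the least $\eta$-weight of a cut that cuts $e$, minus the least $\eta$-weight of one that does not. Given all other perturbations, $Y_e$ is uniform on an interval of length $\varepsilon w(e)$. Put $\gamma=\varepsilon/(24m)$. With probability at least $11/12$, we have $|Y_e|>\gamma w(e)$ for all these edges. Then every cut that cuts an edge $e\notin\partial A^*$ has $\eta$-weight at least $\mu+\gamma w(e)$.

Let $\Theta$ be the set of $\theta\in(0,1)$ at distance more than $\delta/2$ from every mark. It has measure at least $1-n\delta$. The set of $\theta\in\Theta$ for which $\{v:\varphi(v)>\theta\}$ cuts $e$ has measure at least $|\varphi_e|-n\delta$ and at most $\psi(\varphi_e)$. The integral over $\Theta$ of the $\eta$-weights of these cuts is thus at most $g$. It follows that $X:=g-(1-n\delta)\mu$ is always nonnegative. On the isolation event it also follows that
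$$X\ge\gamma\,w(e)\,(|\varphi_e|-n\delta)\qquad\text{for all }e\notin\partial A^*. \tag{6}$$

By (5) and Markov's inequality, $X\le12(n+5)\delta\mu$ with probability at least $11/12$. Assume both events, so that $X=O(n\delta\lambda)$ and $g=O(\lambda)$. For $e\notin\partial A^*$ with $w(e)>\varepsilon\lambda/m$, inequalities (3) and (6) give
$$p_e\le\frac{2g}{w(e)}\Bigl(n\delta+\frac{X}{\gamma w(e)}\Bigr)=O\Bigl(\frac{nm^3\delta}{\varepsilon^3}\Bigr).$$
If $C$ is large enough, ant $N+1$ cuts none of these edges with probability at least $11/12$. Its cut then has cost at most $\mu+\varepsilon\lambda\le(1+2\varepsilon)\lambda$. The three failure probabilities sum to at most $1/4$. □

Theorem 3 counts ants. If $W$ is very large, a single walk may be long, although the same forest distribution can be sampled in polynomial time using the matrix-tree theorem.

## 4. LOWER BOUNDS

In this section we show that the success of Carry is due to its update.

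### 4.1 Lower Bounds for MMAS\*

We give MMAS\* [13] the same construction and the same candidate solutions as Carry. The first ant sees equal pheromone values. The best-so-far cut is replaced only by a strictly cheaper one. The edges of the tree that produced it, or any subset of them, have pheromone value $h$. All other edges have value $\ell$, where $0<\ell\le h$. The case $h=\ell$ is contraction without pheromones.

**DEFINITION 2.** *Let $a=k^4$. The graph $G_k$ has terminals $s,t$ and two cliques $K,K'$ of $k$ vertices each. Every vertex of $K$ is joined to $t$ by $a$ parallel edges, and to $s$ by $a+1$ paths of length two with private midpoints. The clique $K'$ is attached in the same way with $s$ and $t$ exchanged. All edges are undirected and have weight $1$.*

The graph has $n=\Theta(k^5)$ vertices and $\Theta(n)$ edges.

**PROPOSITION 1.** *In $G_k$ we have $\lambda=2ka$. Every cut that does not contain $K$ costs at least $2ka+k$, which is the cost of $\{s\}$.*

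PROOF. If a cut contains $j$ vertices of $K$, then this half of the graph contributes at least
$$ja+(k-j)(a+1)+j(k-j)=ka+(k-j)(j+1).$$
This is at least $ka+k$ for $j<k$. For $j=k$, the value $ka$ is attained by including the midpoints. The other half is symmetric. □

**THEOREM 4.** *There is a constant $b>0$ such that, for all $\alpha,\beta\ge0$ and $0<\ell\le h$, possibly depending on $k$, the optimization time of MMAS\* on $G_k$ is at least $e^{bk}$ with probability $1-O(1/k)$.*

PROOF. Give every edge an independent exponential clock of rate $c(e)$. Scanning the edges as their clocks ring, and adding those that are available, simulates Construct.

Call $v\in K$ *lost* if one of its edges to $t$ rings before every clique edge at $v$, and before both edges of any of its two-edge paths to $s$ have rung. This edge joins $v$ to $t$ before $v$ is connected to $s$. Hence no nest set contains a lost vertex.

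Let $\theta=k^{-3}$. For the first ant, scale all rates to $1$. With probability at least
$$1-ke^{-a\theta}-k^2\theta-k(a+1)\theta^2=1-O(1/k),$$
by time $\theta$ an edge to $t$ has rung at every $v\in K$, no edge inside $K$ has rung, and no two-edge path from $s$ to $K$ is complete. Assume this event.

Then all vertices of $K$ are lost. By Proposition 1, the best-so-far cost is $2ka+k$, and only an ant without a lost vertex can improve it. The first tree joins every vertex of $K$ directly to $t$. It therefore contains no edge inside $K$ and at most one complete two-edge path from $s$ to $K$.

Consider a later ant, before any improvement. Scale the rates so that edges outside the first tree have rate $1$ and all rates are at least $1$. For at least $k-1$ vertices $v\in K$, we can select an edge of rate $1$ on each of the $a+1$ paths from $s$ to $v$. Let $B_v$ be the event that an edge from $v$ to $t$ rings before time $\theta$ and before all edges selected for $v$. These events are independent. For large $k$, each has probability at least
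$$\frac{a}{2a+1}-e^{-k}\ge\frac13 .$$
By Chernoff bounds, at least $k/4$ of them occur with probability $1-e^{-\Omega(k)}$.

The probability that at least $k/10$ edges inside $K$ ring by time $\theta$ is at most $(k^2\theta)^{k/10}=k^{-k/10}$. If fewer ring, they touch fewer than $k/5$ vertices. So with probability $1-e^{-\Omega(k)}$, the event $B_v$ occurs for an untouched vertex $v$, and this vertex is lost. A union bound over $e^{bk}$ ants completes the proof. □

On the same graphs, Carry with constant parameters has expected optimization time $O(n^2\log n)$.

### 4.2 Lower Bounds for Blind Updates

Call an update *blind* if the pheromone values are a function of the unweighted graph, its terminals and the choices of earlier ants. The update of Count is blind. The continuity argument of [11] extends to all such updates, so they cannot give the exact guarantee of Theorem 1.

**PROPOSITION 2.** *Fix $n$, $N\ge1$, $\alpha$, $\beta$ and a blind update for Construct. There is an undirected instance with $n$ vertices and $W\le2$ on which the first $N$ ants find a minimum cut with probability at most $Nn/2^{n-2}$.*

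PROOF. Join $s$ to $t$ by $n-2$ paths of length two, and first let all weights be $1$. There are $2^{n-2}$ cuts, and $N$ ants have at most $N(n-1)$ nest sets. Some cut $A$ is therefore found with probability at most $N(n-1)/2^{n-2}$.

Now give the edges outside $\partial A$ weight $1+\sigma$, where $\sigma>0$. Then $A$ is the unique minimum cut. The probability of each of the finitely many sequences of choices is continuous in $\sigma$, so the claim holds for sufficiently small $\sigma$. □

## 5. CONCLUSIONS

Whether pheromones help contraction ants depends on the update. Rewarding the best tree found so far fails on the minimum $s$-$t$ cut problem for every parameter setting. Evaporating pheromone where an ant's load is blocked solves the problem exactly, for all constant parameters with $\alpha>0$ and also in directed graphs. In undirected graphs, good approximations are possible even when the update knows nothing about the weights.

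Both Carry and Count let opposite crossings of an edge cancel. It remains open whether contraction ants achieve a polynomial bound when they record only total traffic. It is also open whether a blind update as simple as that of Count works on weighted graphs with $\beta=1$.
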